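\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RMT}{\mathfrak{R}^{\star}_{\mathrm{MT}}}

\title{A short proof of the oracle risk bounds\\ for multi-task kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of Solnon's upper and lower bounds on the oracle risk of multi-task kernel ridge regression.
The main tool is the formula for the best linear shrinkage of a single coordinate.
It gives the lower bound in three lines, with explicit constants and without locating the optimal regularization parameters.
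It also leads to the upper bound, with its original constant and over the whole range of exponents.
This repairs the original argument, which relies on a comparison between a sum and an integral that does not always hold.
\end{abstract}

\tableofcontents

\section{Introduction}

When several regression problems resemble each other, solving them jointly can make up for a lack of data.
\citet{Evgeniou} proposed a kernel ridge method that does so by penalizing the differences between the tasks, and \citet{SAB} showed how to calibrate it from the data.
The benchmark for such a calibration is the \emph{oracle risk}, the smallest risk that a fixed choice of the regularization parameters can achieve.

\medskip

The main theorem of \citet[Theorem~1]{Solnon} determines this risk up to a constant factor, when the eigenvalues of the kernel matrix and the coefficients of the signals decay polynomially.
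Its proof fills Appendices B to E of that article, about ten pages, and we know of no other.
Following \citet{Bach}, it compares the bias and the variance with two integrals.
For the lower bound, it then confines the optimal parameter to a shrinking interval, splits this interval in two, and shows that on the second piece each sum retains a fixed fraction of its integral.

\medskip

All the work on the lower bound can be avoided by keeping the bias and the variance of each coordinate together.
For $a,c>0$ and $w\in\R$, minimizing a quadratic polynomial gives
\begin{equation}\label{eq.ideal}
 a(1-w)^2+cw^2\ \geq\ \frac{ac}{a+c}\ \geq\ \frac{a\wedge c}{2}\enspace.
\end{equation}
The middle term is the classical risk of ideal linear shrinkage; see for instance \citet{DJ}.
A related coordinatewise comparison, between ridge regression and a projection estimator, is due to \citet{Dhillon}.

For the upper bound we keep the integrals of \citep{Bach,Solnon}, and we use the unimodality of the bias terms, as \citep{Solnon} does.
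Some care is needed to obtain the stated constant, because the estimate from which \citep{Solnon} derives it is false for large exponents (Remark~\ref{rem.gap}).
The new step is to choose the parameter so that the variance series \emph{equals} its target integral.
This choice controls the bias as well, through one lemma that rests again on Equation~\eqref{eq.ideal}.

\medskip

We first recall the model (Section~\ref{sec.model}) and the splitting of the risk found in \citep{Solnon} (Section~\ref{sec.risk}).
We then state two bounds on a one-parameter risk and deduce the theorem from them (Section~\ref{sec.oracle}).
These two bounds are proved in the appendices.
No result of the cited articles is assumed.

\medskip

\noindent The following notations are used below.
\begin{itemize}
\item There are $p\geq2$ tasks, each observed at the same $n$ points.
\item A bar denotes an average over the tasks, as in $\bar y=p^{-1}\sum_{j=1}^p y^j$.
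\item $\|\cdot\|_2$ is the Euclidean norm, and $a\wedge c=\min(a,c)$.
\item $\zeta(s)=\sum_{i\geq1}i^{-s}$ for $s>1$.
\end{itemize}

\section{Multi-task kernel ridge regression}\label{sec.model}

The design points $X_1,\dots,X_n$ are fixed.
For each task $j$ we observe $y^j=f^j+\varepsilon^j\in\R^n$, where $f^j$ lists the values of the $j$th regression function on the design and the $\varepsilon_i^j$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma^2>0$.
Let $\F$ be a reproducing kernel Hilbert space and $K$ its kernel matrix on the design.
Given $\lambda,\mu\geq0$, the estimator minimizes over $g\in\F^p$ the criterion
\begin{equation*}
 \frac1{np}\sum_{j=1}^p\sum_{i=1}^n\bigl(y_i^j-g^j(X_i)\bigr)^2+\lambda\|\bar g\|_\F^2+\frac\mu p\sum_{j=1}^p\|g^j-\bar g\|_\F^2\enspace.
\end{equation*}
This criterion separates into ordinary ridge criteria for $\bar g$ and for the deviations $g^j-\bar g$.
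The fitted values are therefore
\begin{equation*}
 \widehat f^j_{\lambda,\mu}=A_\lambda\bar y+A_\mu(y^j-\bar y)\enspace,\qquad A_\lambda=K(K+n\lambda I_n)^{-1}\enspace,
\end{equation*}
and the multi-task oracle risk is
\begin{equation*}
 \RMT=\inf_{\lambda,\mu\geq0}\ \mathbb E\Biggl[\frac1{np}\sum_{j=1}^p\bigl\|\widehat f^j_{\lambda,\mu}-f^j\bigr\|_2^2\Biggr]\enspace.
\end{equation*}

Fix an orthonormal eigenbasis of $K$, with eigenvalues $\gamma_1,\dots,\gamma_n$, and let $h_1^j,\dots,h_n^j$ be the coordinates of $f^j$ in this basis.
Throughout the paper we work under the assumptions of \citep{Solnon}: for some $C_1,C_2\geq0$ and every $i\leq n$,
\begin{gather}
 \gamma_i=ni^{-2\beta}\enspace,\tag{$\mathrm{H_K}$}\label{HK}\\
 \bar h_i^2=C_1ni^{-2\delta}\quad\text{and}\quad\frac1p\sum_{j=1}^p(h_i^j-\bar h_i)^2=C_2ni^{-2\delta}\enspace,\tag{$\mathrm{H_{AV}}$}\label{HAV}\\
 1<2\delta<4\beta+1\enspace.\tag{$\mathrm{H_M}$}\label{HM}
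\end{gather}

\section{Decomposition of the risk}\label{sec.risk}

\begin{definition}
For $t,\tau>0$ and $\lambda,C\geq0$, let
\begin{gather*}
 w_\lambda(t)=\frac1{1+\lambda t^{2\beta}}\enspace,\qquad b_\lambda(t)=t^{-2\delta}\bigl(1-w_\lambda(t)\bigr)^2\enspace,\\
 R(C,\tau,\lambda)=\sum_{i=1}^n\bigl[Cb_\lambda(i)+\tau w_\lambda(i)^2\bigr]\enspace,\qquad R^\star(C,\tau)=\inf_{\lambda\geq0}R(C,\tau,\lambda)\enspace.
\end{gather*}
\end{definition}

Deviations from an average sum to zero, so the loss of the estimator equals
\begin{equation*}
 \frac1n\bigl\|A_\lambda\bar y-\bar f\bigr\|_2^2+\frac1{np}\sum_{j=1}^p\bigl\|A_\mu(y^j-\bar y)-(f^j-\bar f)\bigr\|_2^2\enspace.
\end{equation*}
By \eqref{HK}, the matrix $A_\lambda$ multiplies the $i$th coordinate in the eigenbasis by $w_\lambda(i)$.
Each coordinate of $\bar y$ has variance $\sigma^2/p$, and each coordinate of $y^j-\bar y$ has variance $(p-1)\sigma^2/p$.
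By \eqref{HAV}, the risk is thus $R(C_1,\tau_1,\lambda)+R(C_2,\tau_2,\mu)$, where
\begin{equation*}
 \tau_1=\frac{\sigma^2}{np}\quad\text{and}\quad\tau_2=\frac{(p-1)\sigma^2}{np}\enspace.
\end{equation*}
Minimizing over each parameter gives
\begin{equation}\label{eq.split}
 \RMT=R^\star(C_1,\tau_1)+R^\star(C_2,\tau_2)\enspace.
\end{equation}

\section{Analysis of the multi-task oracle risk}\label{sec.oracle}

We write $\theta=1/(2\delta)\in(0,1)$.
The constant that appears in \citep[Equation~(24)]{Solnon} is
\begin{equation*}
 \kappa=\kappa(\beta,\delta)=\frac\delta\beta\,(2\delta-1)^{\theta-1}I_1^{\theta}I_2^{1-\theta}\enspace,
\end{equation*}
where
\begin{equation*}
 I_1=\int_0^\infty\frac{u^{\frac{1-2\delta}{2\beta}+1}}{(1+u)^2}\,du\quad\text{and}\quad I_2=\int_0^\infty\frac{u^{\frac1{2\beta}-1}}{(1+u)^2}\,du\enspace.
\end{equation*}
Under \eqref{HM} the integral $I_1$ is finite.
The integral $I_2$, and hence $\kappa$, is finite exactly when $4\beta>1$.

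\subsection{Study of the optimum of $R(C,\tau,\cdot)$}

Letting $\lambda\to\infty$ shows that $R^\star(0,\tau)=0$, so only the case $C>0$ has to be studied.

\begin{property}\label{prop.upper}
For every $C,\tau>0$, we have $R^\star(C,\tau)\leq2^\theta\kappa\,C^\theta\tau^{1-\theta}$.
\end{property}
\begin{proof}
See Appendix~\ref{app.upper}.
\end{proof}

\begin{rem}\label{rem.gap}
In \citep{Solnon} this bound is deduced from Lemma~6 of that article, which asserts that $\sum_{i\leq n}b_\lambda(i)\leq2\int_0^\infty b_\lambda$ for all $\lambda>0$ when $2\delta<4\beta$.
This fails when $b_\lambda$ has a narrow peak at an integer.
For $\beta=\delta=5$ and $\lambda=1$, the first term of the sum is $1/4$, whereas $2\int_0^\infty b_\lambda=\pi/(50\sin(\pi/10))<0.21$.
\end{rem}

\begin{property}\label{prop.lower}
If $1\leq C/\tau\leq n^{2\delta}$, then $R^\star(C,\tau)\geq\frac14\,C^\theta\tau^{1-\theta}$.
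\end{property}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

\subsection{Multi-task oracle risk}

We can now prove Theorem~1 of \citep{Solnon}.
There, the lower bound is stated for $2<2\delta<4\beta$, with unspecified constants $N$ and $\alpha\in(0,1)$.
Here the constants are explicit and the condition $2\delta<4\beta$ is not needed.

\begin{theorem}\label{thm.main}
Under Assumptions \eqref{HK}, \eqref{HAV} and \eqref{HM}, for all $n$, $p$, $C_1$, $C_2$ and $\sigma^2$,
\begin{equation}\label{eq.upper}
 \RMT\leq2^{1/2\delta}\Bigl(\frac{np}{\sigma^2}\Bigr)^{1/2\delta-1}\kappa(\beta,\delta)\Bigl[C_1^{1/2\delta}+(p-1)^{1-1/2\delta}C_2^{1/2\delta}\Bigr]\enspace.
\end{equation}
Suppose moreover that $2\delta>2$.
Let $\alpha=1/(4\kappa)$, and let $N$ be at least $\sigma^2/C_\ell$ and $C_\ell^{1/(2\delta-2)}$ for each nonzero $C_\ell$.
Then $\alpha\in(0,1/4]$ and, whenever $n\geq N$ and $p/\sigma^2\leq n$,
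\begin{equation}\label{eq.lower}
 \RMT\geq\alpha\Bigl(\frac{np}{\sigma^2}\Bigr)^{1/2\delta-1}\kappa(\beta,\delta)\Bigl[C_1^{1/2\delta}+(p-1)^{1-1/2\delta}C_2^{1/2\delta}\Bigr]\enspace.
\end{equation}
\end{theorem}

\begin{proof}
An index $\ell$ with $C_\ell=0$ contributes nothing to either side.
Equation~\eqref{eq.upper} follows from Equation~\eqref{eq.split} and Property~\ref{prop.upper}.
If $p/\sigma^2\leq n$, then $\tau_1$ and $\tau_2$ lie in $[n^{-2},\sigma^2/n]$.
For $n\geq N$ and $C_\ell>0$ this gives
\begin{equation*}
 1\leq nC_\ell/\sigma^2\leq C_\ell/\tau_\ell\leq C_\ell n^2\leq n^{2\delta}\enspace,
\end{equation*}
so Property~\ref{prop.lower} yields Equation~\eqref{eq.lower}.
Finally, $\kappa$ is finite because $4\beta>2\delta-1>1$, and $\kappa\geq1$ by Equations~\eqref{eq.kappa} and \eqref{eq.tangent} below, taken with $C=\tau=m=1$.
\end{proof}

\begin{rem}
Our threshold $N$ does not depend on $p$, but it depends on $C_1$, $C_2$ and $\sigma^2$.
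No pair $(N,\alpha)$ depending on $(\beta,\delta)$ alone could work.
Indeed, the choices $\lambda=\mu=0$ and $\lambda=\mu\to\infty$ show that $\RMT\leq\sigma^2\wedge\zeta(2\delta)(C_1+C_2)$.
With everything else fixed, Equation~\eqref{eq.lower} therefore fails when $C_1=C_2$ tends to $0$ or to $\infty$.
\end{rem}

\begin{rem}
At the cost of a larger $N$, any $\alpha<\pi\theta/(\kappa\sin\pi\theta)$ is admissible.
To see this, put $m=(C/\tau)^\theta$ and use the middle term of Equation~\eqref{eq.ideal}:
\begin{equation*}
 R^\star(C,\tau)\geq\sum_{i=1}^n\frac{\tau}{1+(i/m)^{2\delta}}\geq C^\theta\tau^{1-\theta}\int_{1/m}^{n/m}\frac{du}{1+u^{2\delta}}\enspace.
\end{equation*}
In the setting of Equation~\eqref{eq.lower} we have $nC/\sigma^2\leq m^{2\delta}\leq Cn^2$, so the integral tends to $\pi\theta/\sin\pi\theta$ as $n\to\infty$, uniformly in $p$.
When $\beta=\delta$ this limit equals $\kappa$, and every $\alpha<1$ is admissible.
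The value reported in \citep[Remark~10]{Solnon} for $\beta=\delta=2$ is $0.33$.
\end{rem}

\section{Conclusion}

Both bounds on the multi-task oracle risk come from comparing ridge regression with ideal linear shrinkage.
\begin{itemize}
\item The lower bound counts the coordinates on which the signal exceeds the noise.
It does not use the form of the ridge weights, so it holds for any deterministic weights in the eigenbasis of $K$.
\item The upper bound uses a parameter that matches the variance series to its target integral.
The bias is then at most twice its own target, which accounts for the factor $2^{1/2\delta}$.
\end{itemize}
Properties~\ref{prop.upper} and \ref{prop.lower} also apply with $\tau=\sigma^2/n$, which is the case needed for the single-task oracle risks studied in \citep{Solnon}.
We leave open whether the factor $2^{1/2\delta}$ can be removed.

\appendix
\part*{Appendices}

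\section{Proof of Property~\ref{prop.upper}}\label{app.upper}

We may assume that $4\beta>1$, since otherwise $\kappa=\infty$.
For $\lambda>0$, the substitution $u=\lambda t^{2\beta}$ gives
\begin{equation*}
 B(\lambda):=\int_0^\infty b_\lambda=\frac{I_1}{2\beta}\,\lambda^{(2\delta-1)/2\beta}\enspace,\qquad V(\lambda):=\int_0^\infty w_\lambda^2=\frac{I_2}{2\beta}\,\lambda^{-1/2\beta}\enspace.
\end{equation*}
The function $CB+\tau V$ is smallest where $\tau V=(2\delta-1)CB$, and
\begin{equation}\label{eq.kappa}
 \min_{\lambda>0}\bigl\{CB(\lambda)+\tau V(\lambda)\bigr\}=\kappa\,C^\theta\tau^{1-\theta}\enspace.
\end{equation}
Integrating Equation~\eqref{eq.ideal} with $a=(m/t)^{2\delta}$ and $c=1$, we also get, for all $m,\lambda>0$,
\begin{equation}\label{eq.tangent}
 m^{2\delta}B(\lambda)+V(\lambda)\geq\int_0^\infty\frac{dt}{1+(t/m)^{2\delta}}=m\,\frac{\pi\theta}{\sin\pi\theta}\geq m\enspace.
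\end{equation}

\begin{lemma}\label{lemma.term}
If $0<\lambda\leq\lambda_0$ and $\sum_{i\geq1}w_\lambda(i)^2=V(\lambda_0)$, then $b_\lambda(k)\leq B(\lambda_0)$ for every integer $k\geq1$.
\end{lemma}

\begin{proof}
Put $x=\lambda k^{2\beta}$ and $L=2\beta/k$, so that $b_\lambda(k)=k^{-2\delta}x^2/(1+x)^2$.

\medskip
\noindent\emph{First case: $L\leq4$ or $x\leq e^{-L/2}$.}
Substitute $t=ku^{1/2\beta}$ in the integral $B(\lambda)$, and also $t=ku^{-1/2\beta}$.
The average of the two resulting integrands is at least their geometric mean.
Writing $x=e^{-2z}$, we obtain
\begin{equation*}
 B(\lambda)\geq\frac{k^{-2\delta}}L\int_0^\infty\frac{x^2\,du}{(1+xu)(u+x)}=\frac{k^{-2\delta}}L\cdot\frac{2x^2\ln(1/x)}{1-x^2}=\frac{4z\coth z}L\,b_\lambda(k)\enspace,
\end{equation*}
with the limiting values when $x=1$.
Since $4z\coth z\geq\max(4,4z)\geq L$, it follows that $b_\lambda(k)\leq B(\lambda)\leq B(\lambda_0)$.

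\medskip
\noindent\emph{Second case: $L>4$ and $x>e^{-L/2}$.}
We apply Equation~\eqref{eq.tangent} with $m=k(1+2/x)^{\theta}$, which is chosen so that $m^{2\delta}b_\lambda(k)=1-w_\lambda(k)^2$.

For $r\geq1$, Bernoulli's inequality gives $\lambda(k+r)^{2\beta}=x(1+r/k)^{kL}\geq x(1+r)^L$.
Using $(1+s)^2\geq4s$, and then $\sqrt e<2$ and $e^2(\zeta(4)-1)=0.608\ldots<2/3$, we get
\begin{equation*}
 \sum_{i>k}w_\lambda(i)^2\leq\frac{e^{-L/2}}{4x}\sum_{r\geq1}\Bigl(\frac{\sqrt e}{1+r}\Bigr)^L\leq\frac{e^{-L/2}}{4x}\,e^2\bigl(\zeta(4)-1\bigr)\leq\frac{e^{-L/2}}{6x}\enspace.
\end{equation*}
On the other hand, $x\ln(1+2/x)$ increases with $x$, so it is at least $e^{-L/2}L/2$.
As $2\beta=kL>4$, we have $2\delta<4\beta+1<3kL$, whence
\begin{equation*}
 m-k\geq\frac k{2\delta}\ln\Bigl(1+\frac2x\Bigr)\geq\frac{e^{-L/2}}{6x}\geq\sum_{i>k}w_\lambda(i)^2\enspace.
\end{equation*}
Bounding each of the first $k-1$ terms of the series by $1$ now gives
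\begin{equation*}
 V(\lambda_0)\leq(k-1)+w_\lambda(k)^2+(m-k)=m-m^{2\delta}b_\lambda(k)\enspace.
\end{equation*}
Equation~\eqref{eq.tangent} states that $V(\lambda_0)\geq m-m^{2\delta}B(\lambda_0)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop.upper}]
Let $\lambda_0$ minimize $2CB+\tau V$.
The series $\sum_{i\geq1}w_\lambda(i)^2$ is continuous in $\lambda>0$ and tends to $\infty$ as $\lambda\to0$.
At $\lambda_0$ it is at most $V(\lambda_0)$, because $w_{\lambda_0}$ is decreasing.
It therefore equals $V(\lambda_0)$ for some $\lambda\in(0,\lambda_0]$, which we fix.

The function $b_\lambda(t)^{-1/2}=t^\delta+\lambda^{-1}t^{\delta-2\beta}$ is convex in $\ln t$.
Each set $\{b_\lambda>s\}$ is thus an interval, and the number of integers in it is at most its length plus one.
Integrating over $0<s<\max_{k\leq n}b_\lambda(k)$ and applying Lemma~\ref{lemma.term}, we find
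\begin{equation*}
 \sum_{i=1}^nb_\lambda(i)\leq B(\lambda)+\max_{k\leq n}b_\lambda(k)\leq2B(\lambda_0)\enspace.
\end{equation*}
Hence $R(C,\tau,\lambda)\leq2CB(\lambda_0)+\tau V(\lambda_0)$, which equals $\kappa\,(2C)^\theta\tau^{1-\theta}$ by Equation~\eqref{eq.kappa}.
\end{proof}

\section{Proof of Property~\ref{prop.lower}}\label{app.lower}

\begin{proof}
Let $m=(C/\tau)^\theta$, so that $1\leq m\leq n$.
For $i\leq m$ we have $Ci^{-2\delta}\geq\tau$.
By Equation~\eqref{eq.ideal}, the $i$th term of $R(C,\tau,\lambda)$ is then at least $\tau/2$, whatever the value of $\lambda$.
There are $\lfloor m\rfloor\geq m/2$ such terms, so $R^\star(C,\tau)\geq\tau m/4=\frac14\,C^\theta\tau^{1-\theta}$.
\end{proof}

\end{document}
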